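# Finiteness of the Solution Set for Complementarity Problems with a Non-Lipschitzian Power Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complementarity problem for $F(x)=Mx+Ex^p+q$, where $E$ is a positive diagonal matrix and $0<p<1$, and ask whether its solution set must be finite. The answer depends on the arithmetic of $p$. We prove that some problem of this form, in some dimension, has infinitely many solutions if and only if $p$ is algebraic and its minimal polynomial has no real root greater than $1$. With symmetric $M$, infinitely many solutions can occur if and only if $p$ is rational. If all principal minors of $M$ are nonzero, the solution set is finite for every $p$. As an application, we determine the exponents for which, on all problems with an $R_0$-matrix, every sequence of regularized solutions whose steps tend to zero converges.

**Key words** Complementarity problems, non-Lipschitzian functions, isolated solutions, regularization, Ax–Schanuel theorem.

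**Mathematics Subject Classification (2020)** 90C33, 65H10, 11R04, 03C64

## 1 Introduction

Given a real $n\times n$ matrix $M$, a matrix $E=\operatorname{diag}(d_i)$ with $d_i>0$, a vector $q\in\mathbb R^n$ and an exponent $p\in(0,1)$, put

$$F(x)=Mx+Ex^p+q,\qquad x\ge 0,$$

where $x^p=(x_1^p,\dots,x_n^p)^T$. The complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Discretized reaction–diffusion problems with a reaction of order $p$ have this form, and they are the model problems of Alefeld and Chen [2]. Problem (1.1) is also equivalent to $x=\max(0,-E^{-1}(Mx+q))^{1/p}$, the steady state equation of a neural network with a rectified power-law response [1].

For a P-matrix $M$ the solution is unique [2, Lemma 2.1]. For other matrices there may be several solutions. One might expect the strict concavity of $x^p$ to keep them isolated, but it does not always do so.

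**Example 1.1** Let $p=1/2$ and

$$F(x)=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}x+2x^{1/2}-\begin{pmatrix}1\\1\end{pmatrix}.$$

Then $F$ vanishes at $(t^2,(1-t)^2)^T$ for every $t\in[0,1]$.

For which exponents can this happen? The question bears on the regularization

$$\min(x,F(x))=\epsilon e,\qquad e=(1,\dots,1)^T, \tag{1.2}$$

introduced in [2]. If $M$ is an $R_0$-matrix, Corollary 2.1 of [2] says that the accumulation points of the regularized solutions, as $\epsilon\downarrow0$, solve (1.1). Finiteness of the solution set is the standard hypothesis for passing from such a statement to convergence.

For the linear complementarity problem, Murty [14] proved that the solution set is finite for all $q$ exactly when all principal minors of $M$ are nonzero. For nonlinear problems there are finiteness theorems for generic data; see [10] for tensor complementarity problems and [13] for systems with real exponents. Khovanskii's theory [11] bounds the number of nondegenerate solutions and of connected components, but does not say when the components are points. Ax's theorem [3] has been applied to equations with irrational powers by Zilber [16], Bays, Kirby and Wilkie [4], and Gallinaro [7]. Our exclusion of transcendental exponents is a dimension count of the kind used in [4, 16]. To our knowledge, the role of the conjugates of $p$, the classification for symmetric matrices and the examples with irrational $p$ are new.

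Call $p\in(0,1)$ **exceptional** if it is algebraic and none of its conjugates is a real number greater than $1$. All rational $p$ are exceptional, as are $1/\sqrt2$ and $\sqrt2-1$. The numbers $2-\sqrt2$ and $1/\pi$ are not.

In Section 2 we prove that (1.1) has finitely many solutions in each of three cases: $p$ is not exceptional; $M$ is symmetric and $p$ is irrational; all principal minors of $M$ are nonzero. In Section 3 we show that the first two results are sharp. We construct a curve of solutions for every exceptional $p$, and one with a symmetric matrix for every rational $p$. In Section 4 we prove that the same conditions on $p$ govern the convergence of (1.2) for $R_0$-matrices, along sequences whose steps tend to zero. Section 5 contains examples.

The following terminology is used throughout.

The *conjugates* of an algebraic number $p$ are the complex roots of its minimal polynomial over $\mathbb Q$, including $p$ itself.

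A matrix is *nondegenerate* if all its principal minors are nonzero.

$M$ is an *$R_0$-matrix* if $x\ge0$, $Mx\ge0$ and $x^TMx=0$ imply $x=0$. Every matrix with positive entries has this property.

The *Zariski closure* of a subset of $\mathbb C^n$ is the common zero set of the polynomials vanishing on it. We write $T_zX$ for the complex tangent space of a variety $X$ at a smooth point $z$.

Powers, logarithms and inequalities of vectors are understood componentwise.

## 2 Finiteness

A solution of (1.1) with nonempty support $J$ satisfies

$$x_J^p=-E_{JJ}^{-1}(M_{JJ}x_J+q_J).$$

We therefore study the system

$$x^p=Ax+b,\qquad x>0, \tag{2.1}$$

with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. In Lemmas 2.1–2.4, $p$ may be any real number. A *solution curve* is a nonconstant real analytic map $t\mapsto x(t)$ from an open interval into the solution set of (2.1).

**Lemma 2.1** *There is an absolute constant $c$ such that (2.1) either has at most $2^{cn^2}$ solutions or has a solution curve.*

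**Proof:** After the substitution $x_i=\exp u_i$, the equations are affine in the $2n$ functions $\exp u_i$, $\exp(pu_i)$. These form a Pfaffian chain of order $2n$ and degree one. Khovanskii's theorem ([11]; see [6, Corollary 3.3]) bounds the number of connected components of the zero set of such a system by $2^{cn^2}$.

If there are more solutions than this, some component has more than one point, so some solution is not isolated. By the curve selection lemma [12], a real analytic set with a non-isolated point contains a nonconstant analytic arc. ∎

Suppose that $x(t)$ is a solution curve, and let $X\subseteq\mathbb C^n$ be its Zariski closure. The analytic functions on an interval form an integral domain, so $X$ is irreducible. Its dimension $m\ge1$ is the transcendence degree of $\mathbb C(x_1(t),\dots,x_n(t))$ over $\mathbb C$.

Put $y(z)=Az+b$. Let $X^\circ$ be the set of smooth points of $X$ at which all $z_i$ and $y_i(z)$ are nonzero. It is a nonempty Zariski open subset of $X$. For $z\in X^\circ$ and $\lambda\in\mathbb C$, define the linear map $S_\lambda(z):T_zX\to\mathbb C^n$ by

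$$(S_\lambda(z)v)_i=\frac{(Av)_i}{y_i(z)}-\lambda\frac{v_i}{z_i}.$$

This is the derivative of any local branch of $\log y(z)-\lambda\log z$ on $X^\circ$.

We use Ax's theorem [3, Theorem 3] in the following form. *If $f_1,\dots,f_N$, $N\ge1$, are analytic on an interval and linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_N,\exp f_1,\dots,\exp f_N)\ge N+1. \tag{2.2}$$

**Lemma 2.2** *Suppose that (2.1) has a solution curve. Then $p$ is algebraic of degree at most $m$. Moreover, for every conjugate $\lambda$ of $p$ there is a subspace $\mathcal W_\lambda\subset\mathbb C^n$ of dimension at most $m-1$ that contains the range of $S_\lambda(z)$ for all $z\in X^\circ$.*

**Proof:** Modulo constants, the $2n$ functions $\log x_i(t)$ and $\log y_i(x(t))$ generate a nonzero, finitely generated, torsion-free abelian group. Choose integer combinations $f_1,\dots,f_N$ of these functions that represent a basis of the group. Then there are matrices $U,V\in\mathbb Z^{n\times N}$ with

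$$\log x(t)=Uf(t)+\text{const},\qquad \log y(x(t))=Vf(t)+\text{const}. \tag{2.3}$$

We have $\exp f_j(t)=g_j(x(t))$, where $g_j(z)$ is a product of integer powers of the $z_i$ and the $y_i(z)$. Hence the functions $\exp f_j$ generate a field of transcendence degree at most $m$.

By (2.1) and (2.3), the vector $(V-pU)f(t)$ is constant. Hence the $f_j$ generate a field of transcendence degree at most $N-\operatorname{rank}(V-pU)$. Comparing with (2.2), we obtain

$$\operatorname{rank}(V-pU)\le m-1. \tag{2.4}$$

Exponentiating (2.3) gives the identities

$$z_i=\text{const}\cdot\prod_j g_j(z)^{U_{ij}},\qquad y_i(z)=\text{const}\cdot\prod_j g_j(z)^{V_{ij}}$$

on the curve. They are identities between rational functions, so they hold on all of $X^\circ$. Take logarithmic derivatives in a direction $v\in T_zX$. With $\gamma_j=g_j'(z)v/g_j(z)$, this yields

$$\frac{v_i}{z_i}=(U\gamma)_i,\qquad \frac{(Av)_i}{y_i(z)}=(V\gamma)_i. \tag{2.5}$$

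The map $v\mapsto(v_i/z_i)_i$ is injective and $\dim T_zX=m$, so $\operatorname{rank}U\ge m$. Consequently some $m\times m$ minor of $V-\lambda U$ is an integer polynomial in $\lambda$ of degree exactly $m$. By (2.4) it vanishes at $p$. Thus $p$ is algebraic of degree at most $m$.

All $m\times m$ minors of $V-\lambda U$ are integer polynomials vanishing at $p$, so they vanish at every conjugate $\lambda$. By (2.5), $S_\lambda(z)v=(V-\lambda U)\gamma$, and we can take for $\mathcal W_\lambda$ the range of $V-\lambda U$. ∎

**Lemma 2.3** *If (2.1) has a solution curve, then no conjugate of $p$ is a real number greater than $1$. In particular, $p\le1$.*

**Proof:** Suppose that $\lambda>1$ is a conjugate. Choose a polynomial $g$ that vanishes on $X\setminus X^\circ$ but not at some point $z^0\in X^\circ$. Put $\kappa_i=|y_i(z^0)|/|z_i^0|^\lambda>0$ and

$$\Sigma=\{z\in X\;|\;\,|y_i(z)|=\kappa_i|z_i|^\lambda,\ i=1,\dots,n\}.$$

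Every $z\in\Sigma$ satisfies

$$(\min_i\kappa_i)\|z\|_\infty^\lambda\le\|A\|_\infty\|z\|_\infty+\|b\|_\infty .$$

Since $\lambda>1$, the closed set $\Sigma$ is compact. It contains $z^0$, so the function $|g(z)|^2(1+\|z\|_2^2)$ attains a positive maximum on $\Sigma$ at some point $z^1$. In particular, $z^1\in X^\circ$.

Choose a holomorphic branch $h$ of $\log y(z)-\lambda\log z$ on a connected neighbourhood of $z^1$ in $X^\circ$. By Lemma 2.2, $h-h(z^1)$ takes its values in $\mathcal W_\lambda$. The level set $Y=\{h=h(z^1)\}$ is therefore defined by at most $m-1$ holomorphic equations in a complex manifold of dimension $m$. It has positive dimension at $z^1$, and so there is a nonconstant holomorphic map $\zeta$ from a disc into $Y$ with $\zeta(0)=z^1$.

Since $\lambda$ is real, taking real parts of $h$ shows that $Y\subseteq\Sigma$. Hence the Euclidean norm of the holomorphic map $(g(\zeta),g(\zeta)\zeta)$ into $\mathbb C^{n+1}$ is maximal at $0$. By the maximum principle, this map is constant. As $g(z^1)\ne0$, it follows that $\zeta$ is constant, a contradiction. ∎

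For symmetric problems, a conservation law along the curve excludes all conjugates other than $p$.

**Lemma 2.4** *Assume that $EA$ is symmetric for a positive diagonal matrix $E=\operatorname{diag}(d_i)$. If (2.1) has a solution curve, then $p$ is rational.*

**Proof:** Define the polynomials

$$w_i(z)=d_iz_iy_i(z),\qquad \Phi(z)=\sum_iw_i(z)-(1+p)\Big(\tfrac12z^TEAz+b^TEz\Big).$$

By symmetry, the gradient of the last bracket is $Ey(z)$. Hence, for $z\in X^\circ$ and $v\in T_zX$,

$$\Phi'(z)v=\sum_id_i\big(z_i(Av)_i-p\,y_i(z)v_i\big)=w(z)^TS_p(z)v. \tag{2.6}$$

Let $r$ be the largest rank of $S_p(z)$ on $X^\circ$. The kernel of $S_p(z)$ is the kernel of a matrix with rational entries in $z$, obtained by adjoining the Jacobian of generators of the ideal of $X$ to the formula for $S_p(z)$. So the rank equals $r$ on a nonempty Zariski open set. This set contains a point $z^0=x(t_0)$ of the curve.

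Near $z^0$, let $h(z)=\log y(z)-p\log z$ with principal branches. Then $h(x(t))=0$. By the constant rank theorem, $X$ has local holomorphic coordinates $(u,s)\in\mathbb C^r\times\mathbb C^{m-r}$, ranging over a polydisc and vanishing at $z^0$, in which $h=\tilde h(u)$ with $\tilde h$ injective. For $t$ near $t_0$, the curve lies in the slice $u=0$.

By (2.6), $\partial\Phi/\partial s=0$, so $\Phi=\tilde\Phi(u)$. Applying (2.6) to the $u$-directions gives

$$w(z)^T\tilde h'(0)=\tilde\Phi'(0)\qquad\text{on the slice }u=0.$$

The range of $\tilde h'(0)$ is the range of $S_p(z^0)$. Thus, for each fixed $\tilde v\in T_{z^0}X$, the polynomial

$$z\mapsto w(z)^TS_p(z^0)\tilde v$$

is constant on a piece of the curve. (This is trivial if $r=0$.) By analyticity it is constant on the whole curve, and therefore on $X$. Differentiating it at $z^0$ and writing $y^0=y(z^0)$, we find

$$\sum_id_i\big(y_i^0v_i+z_i^0(Av)_i\big)\,(S_p(z^0)\tilde v)_i=0\qquad\text{for all }v,\tilde v\in T_{z^0}X. \tag{2.7}$$

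By Lemma 2.2, $p$ is algebraic, and for each conjugate $\lambda$ there is a nonzero $v\in T_{z^0}X$ with $S_\lambda(z^0)v=0$. This means $(Av)_i=\lambda y_i^0v_i/z_i^0$. The curve is real, so $X$ and $T_{z^0}X$ are invariant under complex conjugation. We may thus take $\tilde v=\bar v$ in (2.7), which gives

$$(1+\lambda)(\bar\lambda-p)\sum_id_i\frac{y_i^0}{z_i^0}|v_i|^2=0 .$$

The sum is positive, so $\lambda=-1$ or $\lambda=p$. An irrational algebraic number has an irrational conjugate different from itself. Hence $p$ is rational. ∎

**Theorem 2.1** *Let $0<p<1$, and assume one of the following:*

*(a) $p$ is not exceptional;*

*(b) $M$ is symmetric and $p$ is irrational;*

*(c) $M$ is nondegenerate.*

*Then for every positive diagonal $E$ and every $q$, NCP($F$) has at most $2^{n+cn^2}$ solutions, where $c$ is the constant of Lemma 2.1.*

**Proof:** There are $2^n$ possible supports, and the empty support gives at most one solution. Fix a nonempty $J$, and put $A=-E_{JJ}^{-1}M_{JJ}$ and $b=-E_{JJ}^{-1}q_J$. By Lemma 2.1, it suffices to exclude a solution curve $x(t)$ of (2.1).

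In case (a) this is done by Lemmas 2.2 and 2.3, and in case (b) by Lemma 2.4. In case (c), $A$ is nonsingular, and $y(t)=x(t)^p$ would be a solution curve of

$$y^{1/p}=A^{-1}y-A^{-1}b .$$

Since $1/p>1$, this contradicts Lemma 2.3. ∎

**Corollary 2.1** *For each $n$, there are only finitely many $p\in(0,1)$ for which some problem (1.1) of size $n$ has infinitely many solutions. Each of them is algebraic of degree at most $n$.*

**Proof:** These exponents belong to the set $\mathcal E_n$ of all $p\in(0,1)$ for which some system (2.1) of size at most $n$ has more than $2^{cn^2}$ solutions. By Lemmas 2.1 and 2.2, $\mathcal E_n$ consists of algebraic numbers of degree at most $n$, so it is countable.

The set $\mathcal E_n$ is first-order definable in the real field with exponentiation. By Wilkie's theorem [15], every such subset of $\mathbb R$ is a finite union of points and intervals. Hence $\mathcal E_n$ is finite. ∎

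**Remark 2.1** Lemma 2.4 allows negative exponents. Consider the function $\|Cx-a\|_2^2+\mu\sum_i|x_i|^r$ with $\mu>0$ and $0<r<1$. Call $x$ stationary if the partial derivatives with respect to its nonzero components vanish. For a fixed support and fixed signs, this is a system (2.1) with symmetric $A$ and $p=r-1$. So for irrational $r$ there are finitely many stationary points, for all $C$ and $a$.

## 3 Curves of solutions

We now construct a solution curve for every exceptional exponent. The first step converts the condition on the conjugates into an inequality.

We use the theorem of Poincaré and Pólya [9, Theorem 56]: *if a real polynomial $\mu_0$ is positive on $[0,\infty)$, then $(1+s)^a\mu_0(s)$ has nonnegative coefficients for all large integers $a$.* A related connection between positive conjugates and signs of coefficients appears in Handelman [8].

**Lemma 3.1** *If $p$ is exceptional, there are rational numbers $c_1,\dots,c_N$ such that*

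$$p^N=\sum_{j=1}^Nc_jp^{N-j}\qquad\text{and}\qquad\sum_{j=1}^N\max(c_j,0)<1. \tag{3.1}$$

**Proof:** Let $\mu\in\mathbb Q[s]$ be the minimal polynomial of $1/p$, scaled so that $\mu(0)=1$. It is irreducible and $p\ne1$, so $\mu(1)\ne0$. Since $p$ is exceptional, the positive roots $k_1,\dots,k_l$ of $\mu$ are all greater than $1$. Write

$$\mu(s)=\mu_0(s)\prod_{i=1}^l(1-s/k_i).$$

Then $\mu_0(0)=1$ and $\mu_0>0$ on $[0,\infty)$. Choose $a$ so that $\nu(s)=(1+s)^a\mu_0(s)$ has nonnegative coefficients. For a positive integer $r$, put

$$Q_r(s)=\nu(s)\prod_{i=1}^l\big(1-(s/k_i)^r\big).$$

The sum of the absolute values of the coefficients of $Q_r-\nu$ is at most

$$\nu(1)\Big(\prod_{i=1}^l(1+k_i^{-r})-1\Big),$$

which tends to zero as $r\to\infty$. So for large $r$, the absolute values of the negative coefficients of $Q_r$ have sum less than $1$.

We have $Q_r=\mu\rho$ for a real polynomial $\rho$ with $\rho(0)=1$. Replace the other coefficients of $\rho$ by nearby rational numbers. This preserves the strict inequality, and the product becomes a rational polynomial $1-\sum_{j=1}^Nc_js^j$ vanishing at $1/p$. Its coefficients satisfy (3.1). ∎

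**Theorem 3.1** *Let $p$ be exceptional. Then there are $n$ and $A\in\mathbb R^{n\times n}$ such that $x^p=Ax$ has a solution curve. In particular, NCP($F$) with $M=-A$, $E=I$ and $q=0$ has infinitely many solutions.*

**Proof:** Take $c_1,\dots,c_N$ from Lemma 3.1, and put

$$c^+=\sum_j\max(c_j,0),\qquad c^-=\sum_j\max(-c_j,0).$$

Since $c^+<1$, there is a positive integer $L$ with

$$Lc^++c^-\le L. \tag{3.2}$$

Let $B$ be a positive integer such that all $Bc_j$ are integers. Put $K=L(B+1)$, and divide $\{1,\dots,K\}$ into disjoint sets $G_1,\dots,G_L$ of size $B+1$. Let $\mathcal T$ be the finite set of functions

$$f(t)=\left(\frac{(t+a_1)\cdots(t+a_L)}{(t+a)^L}\right)^{B},\qquad a_l\in G_l,\quad a\in\{1,\dots,K\}.$$

They are positive for $t>0$.

We first show that the real span of $\mathcal T$ contains every real rational function that is bounded at infinity and whose poles lie in $\{-1,\dots,-K\}$ and have order at most $BL$. By the Vandermonde determinant, for each $l$ the $B+1$ polynomials $(t+a_l)^B$, $a_l\in G_l$, span the polynomials of degree at most $B$. Their products over $l$ therefore span the polynomials of degree at most $BL$. Hence $\operatorname{span}\mathcal T$ contains $(t+a)^{-j}$ for $1\le a\le K$ and $0\le j\le BL$. The assertion follows by partial fractions.

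Next we show that

$$f_1^{c_1}\cdots f_N^{c_N}\in\operatorname{span}\mathcal T\qquad\text{for all }f_1,\dots,f_N\in\mathcal T. \tag{3.3}$$

Since the $Bc_j$ are integers, this product agrees on $t>0$ with a rational function. That function tends to $1$ at infinity and has no poles outside $\{-1,\dots,-K\}$. The numbers $a_1,\dots,a_L$ in the definition of $\mathcal T$ are distinct, so the order of vanishing of any $f\in\mathcal T$ at any point lies between $-BL$ and $B$. By (3.2), the order of the product at any point is at least

$$-BLc^+-Bc^-\ge-BL .$$

This proves (3.3).

Finally, define $\theta_1=1$ and $\theta_{j+1}=p\theta_j-c_j$ for $j=1,\dots,N$. By (3.1), $\theta_{N+1}=0$. Let $n=|\mathcal T|^N$, index the components of $x$ by $\mathcal T^N$, and set

$$x_{(f_1,\dots,f_N)}(t)=\prod_{j=1}^Nf_j(t)^{\theta_j},\qquad t>0.$$

For a fixed index, use (3.3) to write $f_1^{c_1}\cdots f_N^{c_N}=\sum_{f\in\mathcal T}\gamma_ff$ with real constants $\gamma_f$. Since $p\theta_j=c_j+\theta_{j+1}$, we obtain

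$$x_{(f_1,\dots,f_N)}^{\,p}=\Big(\prod_{j=1}^Nf_j^{c_j}\Big)\prod_{j=1}^{N-1}f_j^{\theta_{j+1}}=\sum_{f\in\mathcal T}\gamma_f\,x_{(f,f_1,\dots,f_{N-1})}.$$

These identities define the rows of a constant matrix $A$ with $x(t)^p=Ax(t)$.

The span of $\mathcal T$ has dimension greater than one, so two elements of $\mathcal T$ have a nonconstant quotient. Because $\theta_1=1$, this quotient is also a quotient of two components of $x(t)$. Hence $x(t)$ is not constant. ∎

For symmetric matrices we use a rotating profile, as in ring models of neural networks [5].

**Theorem 3.2** *Let $p=k/l$ with integers $0<k<l$, and let $n=2l+1$. Then there is a symmetric $A\in\mathbb R^{n\times n}$ such that $x^p=Ax$ has a solution curve.*

**Proof:** Expand

$$(2+\cos s)^l=\sum_{\nu=0}^l\alpha_\nu\cos\nu s,\qquad(2+\cos s)^k=\sum_{\nu=0}^l\beta_\nu\cos\nu s .$$

All $\alpha_\nu$ are positive, because the Laurent polynomial $2+(\omega+\omega^{-1})/2$ has positive coefficients. Let $\mathcal F_\nu\subset\mathbb R^n$ be spanned by $(\cos(2\pi\nu j/n))_j$ and $(\sin(2\pi\nu j/n))_j$. The spaces $\mathcal F_0,\dots,\mathcal F_l$ are mutually orthogonal. With $\Pi_\nu$ the orthogonal projector onto $\mathcal F_\nu$, put

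$$A=\sum_{\nu=0}^l\frac{\beta_\nu}{\alpha_\nu}\Pi_\nu,\qquad x_j(t)=\big(2+\cos(t+2\pi j/n)\big)^l.$$

The vector $(\cos\nu(t+2\pi j/n))_j$ lies in $\mathcal F_\nu$ for every $t$. Hence

$$(Ax(t))_j=\big(2+\cos(t+2\pi j/n)\big)^k=x_j(t)^p .$$

The matrix $A$ is symmetric and $x(t)$ is not constant. ∎

Theorems 2.1, 3.1 and 3.2 together answer the question of Section 1.

**Corollary 3.1** *Let $0<p<1$.*

*(i) NCP($F$) has finitely many solutions for all $n$, $M$, $E$, $q$ if and only if $p$ is transcendental or has a real conjugate greater than $1$.*

*(ii) NCP($F$) has finitely many solutions for all $n$, $E$, $q$ and all symmetric $M$ if and only if $p$ is irrational.*

## 4 Convergence of the regularization method

Let $\epsilon_k\downarrow0$, and let $x^k$ solve (1.2) with $\epsilon=\epsilon_k$. Without uniqueness, the sequence may jump between different branches of solutions. We exclude this by the condition

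$$\|x^{k+1}-x^k\|\to0, \tag{4.1}$$

which is necessary for convergence. The next two theorems determine the exponents for which it is sufficient for all $R_0$-matrices, and for all symmetric $R_0$-matrices.

**Theorem 4.1** *Assume that $M$ is an $R_0$-matrix and that one of the conditions (a), (b), (c) of Theorem 2.1 holds. If $\{x^k\}$ satisfies (4.1), then it converges to a solution of NCP($F$).*

**Proof:** Corollary 2.1 of [2] applies to $Mx+\phi(x)$ when $M$ is an $R_0$-matrix and $\phi$ is a continuous increasing diagonal function with $(\phi_i(s)-\phi_i(0))/s\to0$ as $s\to\infty$. It states that $\{x^k\}$ is bounded and that all its accumulation points solve the complementarity problem. The function $\phi(x)=E\max(0,x)^p+q$ meets these assumptions.

By Theorem 2.1 there are finitely many accumulation points. Surround them by pairwise disjoint closed balls. For large $k$ the point $x^k$ lies in one of the balls, and by (4.1) the sequence eventually stays in the same ball. Hence it has only one accumulation point, and it converges. ∎

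**Theorem 4.2** *Let $p$ be exceptional. Then there are a problem (1.1) whose matrix $M$ has positive entries, and a number $\bar\epsilon>0$, with the following properties.*

*(i) For every $\epsilon\in[0,\bar\epsilon]$, equation (1.2) has a continuum of solutions.*

*(ii) For every sequence $\epsilon_k\downarrow0$ in $(0,\bar\epsilon]$, there is a sequence of regularized solutions $x^k$ that satisfies (4.1) and does not converge.*

*If $p$ is rational, $M$ can also be chosen symmetric.*

**Proof:** Let $\xi(t)$ be a solution curve of $\xi^p=A\xi$, taken from Theorem 3.2 if $p$ is rational and from Theorem 3.1 otherwise. Since the positive vectors span the whole space, there is a positive diagonal matrix $D$ such that $e^TD\xi(t)$ is not constant. Put

$$\eta=D\xi,\qquad M_0=-D^{-1}AD^{-1},\qquad E_0=D^{-1-p}.$$

Then $M_0\eta+E_0\eta^p=0$. Reparametrize $\eta$ near a point where the derivative of $e^T\eta$ is nonzero, so that

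$$e^T\eta(s)=\sigma+s\qquad\text{for }|s|\le2\delta,$$

with constants $\sigma$ and $\delta>0$. In twice the dimension, define

$$M=\begin{pmatrix}M_0&0\\0&M_0\end{pmatrix}+\kappa ee^T,\qquad E=\begin{pmatrix}E_0&0\\0&E_0\end{pmatrix},\qquad q=-2\kappa\sigma e,$$

where $\kappa>0$ is so large that all entries of $M$ are positive. If $A$ is symmetric, so is $M$. For $|s|,|s'|\le2\delta$ we have

$$F\big(\eta(s),\eta(s')\big)=\kappa(s+s')e .$$

Choose $\bar\epsilon\in(0,\kappa\delta]$ smaller than every component of $\eta(s)$ for $|s|\le2\delta$. Then

$$x(\epsilon,\tau)=\big(\eta(\tau),\,\eta(\epsilon/\kappa-\tau)\big)$$

solves (1.2) for all $0\le\epsilon\le\bar\epsilon$ and $|\tau|\le\delta$. The components of its first block sum to $\sigma+\tau$, so different values of $\tau$ give different solutions. This proves (i).

For (ii), take $x^k=x(\epsilon_k,\delta\sin\sqrt k)$. Uniform continuity of $x(\cdot,\cdot)$ gives (4.1). The sequence does not converge because $\sin\sqrt k$ does not. ∎

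## 5 Examples

The dimension in Theorem 3.1 is large, and we have not tried to minimize it. For special exponents, much smaller examples exist.

**Example 5.1** Let $p=k/l$ and $x_i(t)=(t+i)^l$ for $i=1,\dots,l$ and $t>0$. Together with the constant $1$, these functions span the polynomials of degree at most $l$. Hence each $x_i^p=(t+i)^k$ is an affine function of $x$, and we obtain a solution curve of (2.1) with $n=l$. For the exponents $0.3$, $0.5$, $0.7$, $0.9$ tested in [2], infinite solution sets therefore occur with $n\le10$, although not for the M-matrices used there.

**Example 5.2** Let $p=1/\sqrt2$ and $(f_1,f_2,f_3)=(1,t,1+t)$ for $t>0$. Then $f_j=\sum_kC_{jk}f_k^2$, where

$$C=\frac12\begin{pmatrix}2&0&0\\-1&-1&1\\1&-1&1\end{pmatrix}.$$

The nine functions $x_{ij}=f_i^2f_j^{\sqrt2}$ satisfy

$$x_{ij}^{\,p}=f_i^{\sqrt2}f_j=\sum_{k=1}^3C_{jk}\,x_{ki}.$$

This is a solution curve for a rational $9\times9$ matrix. By Theorem 2.1(b), no symmetric matrix of any size admits one for this exponent.

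**Example 5.3** Let $p=\sqrt2-1$. Its other conjugate is $-\sqrt2-1$, which has modulus greater than $1$ but is negative. The identity $p^3=-\frac52p^2+\frac12$ has the form (3.1), and the construction of Theorem 3.1 applies with $N=3$, $B=2$ and $L=5$. In contrast, $1-p=2-\sqrt2$ has the conjugate $2+\sqrt2$, so every problem with that exponent has a finite solution set.

**Example 5.4** Add a linear source to the reaction–diffusion problem of [2], so that the equation on $\{u>0\}$ becomes

$$-\triangle u-\mu u+\lambda u^p=f,\qquad\lambda>0 .$$

The five-point scheme gives (1.1) with $M=M_h-\mu I$, where $M_h$ is symmetric positive definite. Once $\mu$ reaches the smallest eigenvalue of $M_h$, the matrix $M$ is no longer a P-matrix. Theorem 2.1 still gives a finite solution set for all source and boundary data. It does so for every $\mu$ if $p$ is irrational, and for every $p\in(0,1)$ if $\mu$ is not an eigenvalue of a principal submatrix of $M_h$.

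Table 1 collects the conclusions for several exponents.

**Table 1: Can NCP($F$) have infinitely many solutions?**

| $p$ | other conjugates | arbitrary $M$ | symmetric $M$ | nondegenerate $M$ |
|---|---|---|---|---|
| rational | none | yes | yes | no |
| $1/\sqrt2$ | $-1/\sqrt2$ | yes | no | no |
| $\sqrt2-1$ | $-\sqrt2-1$ | yes | no | no |
| $2-\sqrt2$ | $2+\sqrt2$ | no | no | no |
| transcendental | not defined | no | no | no |

## References

[1] Y. Ahmadian, D.B. Rubin and K.D. Miller, Analysis of the stabilized supralinear network, Neural Comput., 25 (2013) 1994–2037.

[2] G. Alefeld and X. Chen, A regularized projection method for complementarity problems with non-Lipschitzian functions, Math. Comp., 77 (2008) 379–395.

[3] J. Ax, On Schanuel's conjectures, Ann. of Math., 93 (1971) 252–268.

[4] M. Bays, J. Kirby and A.J. Wilkie, A Schanuel property for exponentially transcendental powers, Bull. London Math. Soc., 42 (2010) 917–922.

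[5] R. Ben-Yishai, R. Lev Bar-Or and H. Sompolinsky, Theory of orientation tuning in visual cortex, Proc. Natl. Acad. Sci. USA, 92 (1995) 3844–3848.

[6] A. Gabrielov and N. Vorobjov, Complexity of computations with Pfaffian and Noetherian functions, in: Normal Forms, Bifurcations and Finiteness Problems in Differential Equations, Kluwer, Dordrecht, 2004, 211–250.

[7] F.P. Gallinaro, Exponential sums equations and tropical geometry, arXiv:2203.13767.

[8] D. Handelman, Spectral radii of primitive integral companion matrices and log concave polynomials, Contemp. Math., 135 (1992) 231–237.

[9] G.H. Hardy, J.E. Littlewood and G. Pólya, Inequalities, Second Edition, Cambridge University Press, 1952.

[10] V.T. Hieu, On the $R_0$-tensors and the solution map of tensor complementarity problems, arXiv:1807.00320.

[11] A.G. Khovanskii, Fewnomials, American Mathematical Society, Providence, RI, 1991.

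[12] S. Łojasiewicz, Ensembles semi-analytiques, IHES, Bures-sur-Yvette, 1965.

[13] S. Müller, Generic finiteness of solutions to parametrized systems of generalized polynomial inequalities, arXiv:2610.28588.

[14] K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, Linear Algebra Appl., 5 (1972) 65–108.

[15] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc., 9 (1996) 1051–1094.

[16] B. Zilber, Exponential sums equations and the Schanuel conjecture, J. London Math. Soc., 65 (2002) 27–44.
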